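# Channels of arbitrary shape emerging in finite time from a continuous optimal transport model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Dynamic Monge–Kantorovich model couples an elliptic equation with a conductivity that grows like a power $\beta$ of the flux. For $\beta>1$ its finite element solutions concentrate on channels one element wide. We ask which channels the equations can create when there is no mesh. We prove that, in the plane and for every $\beta>1$, any finite family of disjoint smooth arcs avoiding the sources can be created at any prescribed finite time. The initial conductivity is positive and Hölder continuous, and is of class $C^2$ if $\beta>2$. The conductivity blows up exactly on the arcs, and the flux converges to a measure with positive one-dimensional density on them. For a separated source and sink, each arc can carry almost all the transported mass. For $\beta\le1$ the flux cannot concentrate in finite time.

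*Keywords:* branched transport, Dynamic Monge–Kantorovich equations, prescribed blow-up, degenerate elliptic equations.

## 1. Introduction

In this paper we study the singular fluxes generated by the extended Dynamic Monge–Kantorovich (DMK) model of Facca, Cardin and Putti [5]. Let $\Omega\subset\mathbb R^2$ be bounded, convex and smooth, and let $f=f^+-f^-\in C^\infty(\overline\Omega)$ be nonzero with zero mean. The conductivity $\mu$ and the potential $u$ satisfy

$$-\nabla\cdot(\mu\nabla u)=f,\qquad \mu'=(\mu|\nabla u|)^\beta-\mu,\qquad \mu(0)=\mu_0>0,\tag{1}$$

with zero Neumann conditions. The flux is $v=-\mu\nabla u$. A *classical solution* on $[0,T)$ is a positive $\mu\in C^1([0,T);C^r(\overline\Omega))$ for some $r>0$. It is unique by Gronwall's lemma, because two such solutions satisfy $\|v_1-v_2\|_{L^2}\le C\|\mu_1-\mu_2\|_{L^2}$ locally in time.

The model was introduced, with a local existence theorem, for $\beta=1$ in [4]. For $\beta>1$, the simulations in [5] produce networks resembling the one-dimensional vector measures of branched transport [18]. Some computed branches are curved, and the authors attribute this to the mesh and to the initial data. They assume global existence and suspect that Hölder regularity will not persist.

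This leads to our question: *can the equations themselves turn a continuous flux into a one-dimensional measure, and along which curves?* Branched transport would suggest straight segments, reached as $t\to\infty$. We show instead that every smooth arc occurs, and in finite time.

**Theorem 1.** *Let $\beta>1$, $T>0$, and*

$$1<a<\min\{\beta,2\},\qquad 0<r<r_*:=\min\{\beta,\,a(\beta-1)\}.$$

*Let $\Gamma$ be a finite union of disjoint, compact, smoothly embedded oriented arcs $\Gamma_i\subset\Omega\setminus\operatorname{supp}f$, with unit tangent $\mathbf t$. There is a positive $\mu_0\in C^r(\overline\Omega)$ whose classical solution exists on $[0,T)$ and has the following properties.*

*(i) For a Lipschitz function $d\ge0$ vanishing exactly on $\Gamma$,*

$$\mu(t,z)\asymp\big(d(z)+(T-t)^{1/(\beta-a)}\big)^{-a}.$$

*Near each point of $\Gamma$ other than an endpoint, $d$ is the distance from $\Gamma$.*

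*(ii) There are $v_*\in L^1(\Omega)^2$ and a smooth $\theta>0$ on $\Gamma$ such that, weakly as measures,*

$$v(t)\,dz\rightharpoonup v_*\,dz+\theta\,\mathbf t\,\mathcal H^1|_\Gamma\qquad(t\uparrow T).$$

*Moreover, there is $\Theta=\Theta(\Omega,f,\Gamma)>0$ such that, given any $\theta_i\in(0,\Theta)$, one can make $\theta$ uniformly as close as desired to $\theta_i$ on each $\Gamma_i$. If $f^+$ and $f^-$ are supported in two disjoint smoothly embedded closed discs in $\Omega\setminus\Gamma$, one can take $\Theta=\int f^+$.*

By the choice of $a$, every $r<\beta\min\{1,\beta-1\}$ is allowed. In the last case of the theorem, an arbitrarily long detour can carry 99% of the mass. The theorem also applies to any finite smooth network avoiding $\operatorname{supp}f$, with or without loops, once arbitrarily small neighborhoods of its vertices are removed.

To our knowledge, the literature contains no proof of flux concentration, or of blow-up, for (1). Existence theories for related models use diffusion [6] or convexity [7], and a pattern-forming instability of a continuum network model is studied in [9]. One-dimensional networks arise in [16] as static limits when a parameter vanishes, while in [13] they are present from the start. The closest blow-up results concern thermal runaway in Ohmic heating [11] and reaction–diffusion–ODE systems [14]. These do not construct a singular flux of prescribed geometry.

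We construct the solution backward from the singular time, correcting an approximation of high order. This general strategy is taken from Fuchsian reduction [10] and from prescribed blow-up for wave equations [2]. Here the nonlinearity is nonlocal, and its elliptic operator degenerates on $\Gamma$. We control it by tangential differentiation, as is done for laminates [3]; see [17] for related estimates with regularized weights.

## 2. Concentration of the flux and its time scale

### 2.1. Case $0<\beta\le1$

The condition $\beta>1$ in Theorem 1 is sharp.

**Proposition 1.** *If $0<\beta\le1$ and $T<\infty$, the fluxes of a classical solution on $[0,T)$ are equi-integrable.*

*Proof.* The function $e^t\mu$ is nondecreasing in time. The flux minimizes $\int|v|^2/\mu$ under the divergence and boundary constraints, so this energy is bounded. Hence $\int_U|v|\le C(\int_U\mu)^{1/2}$ for every measurable $U$. The inequality $(\int\mu)'\le|\Omega|+\int|v|$ now bounds $\int\mu$. By monotone convergence, all the $\mu(t)$ lie below one integrable function, and the claim follows. ∎

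### 2.2. Case $\beta>1$

A channel of width $\varepsilon$ and conductivity $\varepsilon^{-a}$ that carries a unit flux has $|v|\approx\varepsilon^{-1}$. The balance $\mu'\approx|v|^\beta$ then suggests $\varepsilon^{\beta-a}\approx T-t$. Accordingly, we set

$$m=\frac1{\beta-1},\qquad\delta=a(\beta-1),\qquad\kappa=\beta-a,\qquad\text{so that }\ \delta-\kappa=\beta(a-1)>0.$$

For a positive function $\rho$, let $w=w[\rho]$ be the potential for the conductivity $\rho^{-m}$. The resistivity is $b=\rho^m$. We shall solve

$$\partial_s\rho=E[\rho]:=|\nabla w[\rho]|^\beta,\qquad0<s\le s_0.\tag{2}$$

Since $m+1=m\beta$, for any $c>0$ the function

$$\mu(t)=c^{-1}e^{-t}\rho(s)^{-m},\qquad s=c(\beta-1)(e^T-e^t),\tag{3}$$

then solves (1) with the same flux. We choose $c$ so that $t=0$ corresponds to $s=s_0$.

**Geometry.** Local constructions are written for one arc and performed on each. Prolong the arc slightly. Let $x$ be arclength and $y$ signed distance, with positively oriented frame $(\mathbf t,\mathbf n)$. The arc is $[0,L]\times\{0\}$, and the metric is $g^2dx^2+dy^2$ with $g(x,0)=1$. We work in disjoint open rectangles $\mathcal C=I\times(-2y_0,2y_0)$ around the arcs, away from $\operatorname{supp}f$. Put

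$$\phi(x)=e^{-1/\operatorname{dist}(x,[0,L])},\quad d=(y^2+\phi^2)^{1/2},\quad\ell=(d^2+\varepsilon^2)^{1/2},\quad\lambda=\ell|_{y=0},$$

where $\phi=0$ on $[0,L]$ and $0<\varepsilon\le1$. Extend $d$ to be smooth and positive on $\overline\Omega\setminus\Gamma$.

**Conventions.** Constants in $\lesssim$ and $\asymp$ are independent of $\varepsilon$. Estimates in $\mathcal C$ are uniform on compact subsets. An estimate containing $\eta$ holds for every small $\eta>0$, with a constant depending on $\eta$.

For a positive weight $\Lambda$, we write $F\in S(\Lambda)$ if $|\partial_x^kF|\lesssim\Lambda\ell^{-\eta}$ in $\mathcal C$ for every $k\ge0$. The class $S_0(\Lambda)$ is defined with $\lambda^{-\eta}$ in place of $\ell^{-\eta}$. Since $|\phi^{(k)}|\lesssim\phi^{1-\eta}$, we have $\ell^c\in S(\ell^c)$ for all $c$. Also

$$S_0(\lambda^c)\subset S(\ell^c)\ \ (c>0),\qquad S_0(\lambda^{a-1})\subset S(\omega),\quad\text{where }\omega:=\lambda^{a-1}+\ell^a.\tag{4}$$

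The second inclusion follows from $\lambda^{a-1-\eta}\le\omega^{1-\eta/(a-1)}$ and $\omega\ge\ell^a$.

For $1<c\le2$ we have $\partial_y(y\ell^{c-2})\ge(c-1)\ell^{c-2}$. Integration by parts gives Hardy's inequality for compactly supported $\varphi$:

$$\int\ell^{c-2}\varphi^2\,dy\le\frac4{(c-1)^2}\int\ell^c\varphi_y^2\,dy.\tag{5}$$

Together with Poincaré's inequality away from $\Gamma$, it gives $\|\psi\|_{L^2}^2\lesssim\int\ell^a|\nabla\psi|^2$ on $H_0^1(\Omega)$, also for $\varepsilon=0$.

## 3. The elliptic equation near a channel

Fix a smooth field $v_f$, tangent to $\partial\Omega$, with divergence $f$. Every flux has the form $v_f+\nabla^\perp\psi$, with $\psi\in H^1_0(\Omega)$ and $\nabla^\perp=(\partial_2,-\partial_1)$. In $\mathcal C$ we write $v_f=\nabla^\perp\Psi_f$ and $\Psi=\Psi_f+\psi$, so that $v=\Psi_y\mathbf t-g^{-1}\Psi_x\mathbf n$. The relation $bv=-\nabla w$ gives

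$$q_x+p_y=0,\qquad p=gb\Psi_y,\qquad q=g^{-1}b\Psi_x+F,\tag{6}$$

with $F=0$, $w_x=-p$ and $w_y=q$. A nonzero $F$ will be needed once, in Proposition 4.

### 3.1. Structure of the flux

Define

$$K(x)=\int_{-y_0}^{y_0}\frac{dy}{gb},\qquad h=\frac1K\int_{-y_0}^y\frac{dy'}{gb},\qquad p_0=p|_{y=0},\qquad Q=p_0K,\qquad Z=\Psi-Qh.$$

Thus $K$ is the conductance of a cross-section, and $Q$ measures the flux in the channel.

**Proposition 2.** *Let $b,F\in S(\ell^a)$ be continuous, with $b\asymp\ell^a$. Let $\Psi$ solve (6), with $\int_{\mathcal C}(\ell^a|\nabla\Psi|^2+\Psi^2)\lesssim1$. Then $Q,Z,Z_y$ and all their $x$-derivatives are bounded, and*

$$K\asymp\lambda^{1-a},\qquad K\in S_0(\lambda^{1-a}),\qquad h-1_{\{y>0\}}\in S_0\big((\lambda/\ell)^{a-1}\big),\tag{7}$$

$$\Psi\in S(1),\qquad q\in S(\ell^a),\qquad p-p_0\in S(\ell^{a+1}).\tag{8}$$

*Proof.* We obtain (7) by differentiating under the integral sign and using $\int_{|y|}^\infty\ell^{-a}dy'\asymp\ell^{1-a}$.

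For fixed $\varepsilon$, difference quotients show that $\varphi=\partial_x^k\Psi$ belongs to $H^1_{loc}$. It satisfies

$$(g^{-1}b\varphi_x)_x+(gb\varphi_y)_y=\nabla\cdot\mathbf F,\qquad|\mathbf F|\lesssim\ell^{a-\eta}\Big(1+\sum_{j<k}|\nabla\partial_x^j\Psi|\Big).$$

Test with $\zeta^2\ell^{-e}\varphi$, where $\zeta$ is a cutoff and $e>0$. Differentiating $\ell^{-e}$ produces terms bounded by $Ce\int\zeta^2\ell^{-e-1}|\varphi|(\ell^a|\nabla\varphi|+|\mathbf F|)$. By (5), applied to $\zeta\varphi$, these can be absorbed when $e\le e_0$, with $e_0$ independent of $k$. Hence

$$\int\zeta^2\ell^{a-e}\big(|\nabla\varphi|^2+\ell^{-2}\varphi^2\big)\lesssim\int|\nabla\zeta|^2\ell^{a-e}\varphi^2+\int\zeta^2\ell^{-a-e}|\mathbf F|^2.$$

Take $e=2^{-k}e_0$ and $2\eta\le e$. The right-hand side is then bounded by induction on $k$.

Since $a<2$, each $\partial_x^k\Psi$ is bounded in $L^2_{loc}$, and in $H^1_{loc}$ away from $y=0$. Sobolev embedding in $x$ bounds $\sup_x\|\partial_x^k\Psi(x,\cdot)\|_{L^2}$ and $\partial_x^k\Psi(\cdot,\pm y_0)$. From (6) and the definitions,

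$$p-p_0=-\int_0^yq_x\,dy',\qquad Z_y=\frac{p-p_0}{gb},\qquad Z|_{-y_0}=\Psi|_{-y_0},\qquad Q=(\Psi-Z)|_{y_0}.\tag{9}$$

The Cauchy–Schwarz inequality gives $Z_y\in S(\ell^{1/2})$, and the bounds on $Z$ and $Q$ follow. Now (7) gives $\Psi\in S(1)$, and (6) and (9) give the rest of (8). ∎

**Proposition 3.** *Suppose that the hypotheses of Proposition 2 hold uniformly as $\varepsilon\to0$, that $b\to d^a$ uniformly, and that $\Psi\rightharpoonup\Psi_*$ in $L^2$.*

*(a) The function $\Psi_*$ has smooth traces $\Psi_\pm$ on the two sides of the arc, and $|\Psi_*(x,y)-\Psi_\pm(x)|\le C|y|$ for $x\in[0,L]$ and $0<\pm y<y_0$. The constant $C$ and the $C^k$ norms of the traces depend only on the constants in the hypotheses.*

*(b) Put $\theta=\Psi_+-\Psi_-$. Locally as measures, $\nabla^\perp\Psi$ converges to an integrable field plus $\theta\mathbf t\,\mathcal H^1|_\Gamma$.*

*(c) Suppose that $F=0$ in a fixed neighborhood of the arc and that*

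$$\theta>0,\qquad\Psi_+'>0,\qquad\Psi_-'>0\qquad\text{on }[0,L].\tag{10}$$

*Then $Q\gtrsim1$, $Z_x+Q'h\gtrsim1$ and $b(\Psi_x+\Psi_y)\gtrsim\omega$ wherever $\ell$ is sufficiently small.*

*Proof.* Along subsequences, $Q$ and $Z$ converge locally uniformly with all their $x$-derivatives. For $x\in[0,L]$ we have $\lambda=\varepsilon$, so $h\to1_{\{y>0\}}$ off the axis. Thus $Z(\cdot,0)\to\Psi_-$ and $Q\to\theta$ in $C^\infty([0,L])$, and (a) follows.

The functions $Z_y$ and $\Psi_x$ are equi-integrable, since $|\Psi_x|\lesssim|y|^{-\eta}$. The remaining part of the flux is $Qh_y\mathbf t$. On $(-y_0,y_0)$, the probability density $h_y$ converges to a Dirac mass at $0$ if $x\in[0,L]$, and converges in $L^1$ otherwise. Integration in $x$ gives (b).

Under (10), equicontinuity gives positive lower bounds for $Q$, $Z_x$ and $Z_x+Q'$ where $\ell$ is small. There $0\le h\le1$, so $Z_x+Q'h\gtrsim1$. Since $\Psi_x=Z_x+Q'h+Qh_x$, we obtain

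$$b\Psi_x\ge c\ell^a-C\lambda^{a-1-\eta}\ell,\qquad b\Psi_y\ge c\lambda^{a-1}-C\ell^{a+1-\eta}.$$

By (4), both error terms are $O(\omega\ell^{1/2})$. This proves (c). ∎

Condition (10) says that, besides the flow along the channel, some flow crosses both of its walls. It keeps $\nabla w$ away from the origin, where $|\cdot|^\beta$ need not be smooth.

**Remark 1.** Consider a sequence of limits $\Psi_*$ with the same constants. By (a) and the Arzelà–Ascoli theorem, their weak convergence in $L^2$ implies convergence of their traces in $C^1([0,L])$.

### 3.2. The resistivity at the singular time

Let $X\subset L^2(\Omega)$ be the completion of $C_c^\infty(\Omega)$ in the norm $(\int d^a|\nabla\psi|^2)^{1/2}$. A symmetric matrix resistivity $B\asymp d^a\,\mathrm{Id}$ has a unique flux $v\in v_f+\nabla^\perp X$ satisfying

$$\int_{\Omega\setminus\Gamma}Bv\cdot\nabla^\perp\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(\Omega).\tag{11}$$

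A *profile* is a scalar resistivity $b_*$ that is smooth and positive on $\overline\Omega\setminus\Gamma$ and equals $d^a$ near $\Gamma$.

Suppose that $b\asymp\ell^a$ and $b\to b_*$ uniformly, as happens for $b=b_*(\ell/d)^a$. Comparison with $v_f$ gives $\int\ell^a|v|^2\lesssim1$. Hence $\psi$ is bounded in $X$ and $bv$ is bounded in $L^2$. Every weak limit therefore solves (11) for $b_*$. In particular, the traces in Proposition 3 depend only on the profile.

**Proposition 4.** *There is $\Theta>0$ such that, for any $\theta_i\in(0,\Theta)$, some profile satisfies (10) on every arc, with $\theta$ arbitrarily close to $\theta_i$ on $\Gamma_i$. In the two-disc case of Theorem 1, one can take $\Theta=\int f^+$.*

*Proof.* We build a local flow, glue it into a global anisotropic flow, and then remove the anisotropy.

*Step 1: a local flow.* Take $b=\ell^a$ and $\Psi^\circ=\theta_ih+jx$, with $j>0$ small. Then $gb\Psi^\circ_y$ is independent of $y$, and $q^\circ=g^{-1}b\Psi^\circ_x\in S(\ell^a)$ uniformly on $\mathcal C$. Let $\zeta(y)$ be a smooth cutoff supported in $|y|<y_1$ and equal to $1$ near $0$. Solve (6) with $F=-(1-\zeta)q^\circ$ and $\Psi=\Psi^\circ$ on $\partial\mathcal C$. The energy estimate and (5) give

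$$\int_{\mathcal C}|\Psi-\Psi^\circ|^2\lesssim\int_{\mathcal C}\ell^a|\nabla(\Psi-\Psi^\circ)|^2\lesssim\int_{\mathcal C}\ell^{-a}|\zeta q^\circ|^2\lesssim y_1.$$

The hypotheses of Proposition 2 hold uniformly in $y_1$. Let $\Psi_*$ be a subsequential limit as $\varepsilon\to0$. By Remark 1, for small $y_1$ its traces are $C^1$-close to $jx$ and $\theta_i+jx$. We fix such a $y_1$, so that (10) holds.

For small $\tau$, we have $F=0$ on the parallelogram

$$P=\{|y|\le\tau,\ -2\tau\le x-y\le L+2\tau\}.$$

Thus $w$ is defined on $P$, and we normalize it to vanish at a corner. We claim that $\Phi=(-w,\Psi)$ embeds $P$ for small $\varepsilon$. The argument is the classical one for univalence; compare [1].

By Proposition 3(c), $\Psi$ has no critical point in $P$ and increases along the slanted sides. On the horizontal sides, $\lambda\le\varepsilon+e^{-1/(3\tau)}$. Hence (7) makes $h_x$ small there, and $\Psi_x>0$, if first $\tau$ and then $\varepsilon$ is small. It follows that $\Psi$ takes each value at most twice on $\partial P$. Each nonempty level set is therefore one arc or one corner, and $w$ is strictly monotone along it. The Jacobian $p\Psi_y+q\Psi_x$ is positive, and the claim follows.

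Off the arc, $\Phi$ converges smoothly to a map $\Phi_*=(-w_*,\Psi_*)$. This is a local diffeomorphism by Proposition 3(c). Being also a limit of embeddings, it is injective on $\operatorname{int}P\setminus\Gamma$.

Choose a smooth closed disc $D_i\subset\operatorname{int}P$ containing the arc in its interior. For small $\varepsilon$, use a cutoff to interpolate between $\Phi$ inside $D_i$ and $\Phi_*$ near $\partial D_i$. The resulting map $\Phi_i$ has positive Jacobian and is injective on $\partial D_i$, so it embeds $D_i$. By the choice of $j$, $y_1$ and $\tau$, the height of its image can be made arbitrarily close to $\theta_i$.

*Step 2: a global flow.* Let $A$ be a smooth, symmetric, positive definite conductivity, with potential $u_A$ and local stream function $\Psi_A$. A *flow box* is an open subset of $\Omega\setminus\operatorname{supp}f$ that $\Phi_A=(-u_A,\Psi_A)$ maps diffeomorphically onto a rectangle. Its height is the flux through it. We need a box in each component of $\Omega\setminus\operatorname{supp}f$ that meets $\Gamma$.

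Choose two points $z\ne z'$ in each such component. Let $U$ be the Neumann potential, for the Laplacian, of a unit source at $z$ and a unit sink at $z'$. Take $A=\mathrm{Id}+\sigma A_1$, with $A_1$ vanishing near all the chosen points. Then

$$\frac d{d\sigma}\Big|_{\sigma=0}\big(u_A(z)-u_A(z')\big)=-\int A_1\nabla u_{\mathrm{Id}}\cdot\nabla U.$$

This functional of $A_1$ is nonzero, since $\nabla U\ne0$ almost everywhere and $u_{\mathrm{Id}}$ is not constant. Choose $A_1$ outside these finitely many kernels, and $\sigma\neq0$ small. Then $u_A$ has a noncritical point, and hence a flow box, in each component. Let $\Theta$ be the least of their heights.

If $f^\pm$ are supported in disjoint discs $D^\pm$, we choose $A$ differently. Take a diffeomorphism of $\overline\Omega$ that shrinks $D^\pm$ into tiny balls around two fixed interior points. Let $A$ be the pull-back of the identity conductivity. The logarithmic singularity of the Neumann function gives $\min_{D^+}u_A>\max_{D^-}u_A$.

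Let $c$ be an intermediate value that is regular for $u_A$ and for its boundary restriction. By the maximum principle, every component of $\{\pm(u_A-c)>0\}$ meets $D^\pm$. Both sets are thus connected, so $\{u_A=c\}$ is a single curve. The flux across it is $\int f^+$. Thin neighborhoods of its subarcs give boxes of every smaller height in the connected set $\Omega\setminus(D^+\cup D^-)$.

In either case, multiplying $A$ by a small constant lengthens the rectangles without changing their heights. After translations, the images $\Phi_i(D_i)$ lie disjointly in the appropriate rectangles.

We now use the disc theorem [8, Ch. 8, §3]: two orientation-preserving embeddings of a finite disjoint union of discs into a connected oriented surface differ by a compactly supported diffeomorphism. It gives a diffeomorphism supported in $\Omega\setminus\operatorname{supp}f$ that equals $\Phi_A^{-1}\circ\Phi_i$ on each $D_i$. Pulling $A$ back by it, we may assume that $\Phi_A=\Phi_i$ on $D_i$.

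Near $\partial D_i$, both $A^{-1}$ and $d^a\,\mathrm{Id}$ send $\nabla^\perp\Psi_*$ to $-\nabla w_*$, and so do their convex combinations. Interpolating there, we obtain a resistivity $B$ equal to $d^a\,\mathrm{Id}$ further inside and to $A^{-1}$ outside. Its flux is $\nabla^\perp\Psi_*$ in $D_i$ and the flux of $A$ elsewhere. Indeed, this field satisfies (11) locally, hence globally. It also belongs to $v_f+\nabla^\perp X$, since $\Psi_*-\Psi_A$ has compact support in $D_i$ and is a weak limit in $X$ of cutoffs of $\Psi-\Psi_A$.

*Step 3: a scalar resistivity.* By Marino and Spagnolo [15], every bounded, uniformly elliptic symmetric matrix field is the $H$-limit of scalar fields with uniform positive upper and lower bounds. We also use the following standard facts [19]. $H$-convergence is local and metrizable, and it is implied by convergence almost everywhere. If $A_n$ $H$-converges to $A$, $w_n\rightharpoonup w$ in $H^1_{loc}$, and $\nabla\cdot(A_n\nabla w_n)$ is fixed, then $A_n\nabla w_n\rightharpoonup A\nabla w$.

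Consequently there are profiles $b_n\asymp d^a$, equal to $d^a$ on a fixed neighborhood of $\Gamma$, such that $1/b_n$ $H$-converges to $B^{-1}$ away from $\Gamma$. Their stream functions are bounded in $X$, and every weak limit solves (11) for $B$. By Remark 1 their traces converge in $C^1$. Any $b_n$ with $n$ large has the required properties. ∎

## 4. Singular solutions of the extended DMK equations

Fix a profile $b_*$ from Proposition 4, with flux $v_*$. Put $\rho_*=b_*^{\beta-1}$, which belongs to $C^r(\overline\Omega)$ for every $r<\delta$. By Proposition 3(c), we may shrink $\mathcal C$ so that:

- $\rho_*=d^\delta$ on $\mathcal C$;
- $v_*\ne0$ on $\overline{\mathcal C}\setminus\Gamma$;
- $v_*\cdot\mathbf t>0$ on the part of the axis $y=0$ in $\overline{\mathcal C}\setminus\Gamma$.

From now on $s$ is small and $\varepsilon=s^{1/\kappa}$. In particular, $\ell^{-\kappa}\le1/s$.

### 4.1. Estimates for the nonlinearity

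We use the norm

$$\|\xi\|_s^2=\int_\Omega\ell^{a-2-2\delta}\xi^2,$$

which decreases as $s$ increases and controls the $L^2$ norm. Suppose that $\rho_1\asymp\rho_2\asymp\ell^\delta$ and $|\nabla w_1|\lesssim\ell^{a-1}$. Subtracting the elliptic equations and testing with $w_1-w_2$ gives

$$\int\ell^{-a}|\nabla w_1-\nabla w_2|^2+\int\ell^a|v_1-v_2|^2\lesssim\|\rho_1-\rho_2\|_s^2.\tag{12}$$

**Proposition 5.** *Let $0<r<r'<r_*$ be non-integers, and suppose that*

$$\rho\asymp\ell^\delta,\qquad\|\rho\|_{C^{r'}}\lesssim1,\qquad|\nabla w[\rho]|\lesssim\ell^{a-1}.\tag{13}$$

*Then $\|E[\rho]\|_{C^r}\le C/s$. Moreover, there are $M,\vartheta>0$, depending only on the exponents, such that for small $s$ and $\|\xi\|_{C^r},\|\tilde\xi\|_{C^r}\le s^M$,*

$$\|E[\rho+\xi]-E[\rho+\tilde\xi]\|_s\le Cs^{-1}\|\xi-\tilde\xi\|_s,\tag{14}$$

$$\|E[\rho+\xi]-E[\rho]\|_{C^r}\le Cs^{-1}\|\xi\|_{C^r}+Cs^{-M}\|\xi\|_s^\vartheta.\tag{15}$$

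*The constant $C$ depends on $\rho$ only through the constants in (13).*

*Proof.* Around $z\in\overline\Omega$, take the ball of radius $\varrho=c\,\ell(z)^{\delta/r}$, intersected with $\Omega$. For small $c$, we have $\ell\asymp\ell(z)$ on the doubled ball. Write $|Y|_r=\sup|Y|+\varrho^r[Y]_r$ for the scaled Hölder norm on these balls.

If $|Y|_r\le C_0\varrho^r$ on every ball, then $\|Y\|_{C^r}\lesssim C_0$. Indeed, $|D^kY|\lesssim C_0\varrho^{r-k}$ for $k<r$, and this handles pairs of points farther apart than both their radii.

We have $|\rho|_{r'}\lesssim\ell^\delta$, and $f$ vanishes unless $\ell\asymp1$. The interior and conormal Schauder estimates [12] give $|\nabla w|_{r'}\lesssim\ell^{a-1}$. Since $r'<\beta$, it follows that $|E[\rho]|_r\lesssim\ell^{\delta-\kappa}\lesssim\varrho^r/s$. This proves the first assertion.

For $W=\nabla w[\rho+\xi]-\nabla w[\rho]$, the same estimates and (12) give

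$$|W|_r\lesssim\ell^{a-1-\delta}|\xi|_r+\varrho^{-1}\|\xi\|_s.\tag{16}$$

For large $M$, this is $O(\ell^{a-1})$. Thus (12) applies to $\rho+\xi$ and $\rho+\tilde\xi$. The difference of their values of $E$ is at most $C\ell^{(\beta-1)(a-1)}$ times the difference of the gradients. The identity $a-2-2\delta+2(\beta-1)(a-1)=-a-2\kappa$ now gives (14).

For (15), we claim that on a unit ball, if $|V|_{r'}+|W|_r\lesssim1$, then

$$\big||V+W|^\beta-|V|^\beta\big|_r\lesssim|W|_r+(\sup|W|)^\vartheta\tag{17}$$

for some $\vartheta>0$. We may assume $k<r<r'<k+1$. If $k=0$, the increment of $|V+W|^\beta-|V|^\beta$ between $z$ and $z'$ is at most

$$C|W(z)-W(z')|+C\min\{\sup|W|,\,|z-z'|^{r'}\},$$

which gives (17). If $k\ge1$, its $k$-th derivative is $D(|\cdot|^\beta)(V+W)\,D^kW$ plus a remainder. The remainder is bounded in $C^{r'-k}$, and its supremum is bounded by a positive power of $\sup|W|$. Interpolation again gives (17).

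Apply (17) to the gradients divided by $\ell(z)^{a-1}$, and use (16). Interpolation between $L^2$ and $C^r$ bounds $\sup|\xi|$ and $\sup|W|$ by a negative power of $s$ times a positive power of $\|\xi\|_s$. The only other contribution is $C\ell^{-\kappa}\varrho^r[\xi]_r$. After adjusting $M$ and $\vartheta$, we obtain (15). ∎

### 4.2. Approximate solutions

The factor $1/s$ in (14) is not integrable, so Picard iteration cannot simply be started from $\rho_*$. Inside the channel, however, $E\approx(Q/K)^\beta$, and $Q$ is only weakly sensitive to $\rho$. We therefore integrate the dependence on $K$ exactly and iterate on the rest.

Fix $0<\gamma<\min\{\kappa,(a-1)/2\}$ and a cutoff $\chi\in C_c^\infty(\mathcal C)$ equal to $1$ near $\Gamma$. A pair of continuous functions $\alpha(s,x)$ on $I$ and $G(s,z)$ on $\overline\Omega$, defined for small $s>0$, is *admissible* if

$$\alpha\asymp1,\qquad\alpha\in S_0(1),\qquad|G|\lesssim\ell^{\delta-\kappa+\gamma},\qquad G\in S(\ell^{\delta-\kappa}),$$

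and $\|G\|_{C^r}\lesssim1/s$ for every $r<r_*$. Put

$$K_*(R,x)=\int_{-y_0}^{y_0}g^{-1}(d^\delta+R)^{-m}\,dy,\qquad H(R,x)=\int_0^RK_*(R',x)^\beta\,dR'.$$

An admissible pair determines $R(s,x)>0$ and $\rho$ by

$$H(R,x)=\int_0^s\alpha\,ds',\qquad\rho=\rho_*+\chi R+\int_0^sG\,ds'.\tag{18}$$

With $p_0$ computed from $b=\rho^m$, we define a new pair:

$$\alpha^+=\big(p_0K_*(R,x)\big)^\beta,\qquad G^+=E[\rho]-\chi p_0^\beta.$$

Since $\partial_sR=\alpha K_*^{-\beta}$, the residual in (2) is

$$\partial_s\rho-E[\rho]=\chi(\alpha-\alpha^+)K_*^{-\beta}+G-G^+.\tag{19}$$

**Proposition 6.** *For an admissible pair, $\rho\to\rho_*$ in $C^r$ for every $r<r_*$. For small $s$, Propositions 2 and 3 apply to $b=\rho^m$, the bounds (13) hold, and $p_0>0$. The pair $(\alpha^+,G^+)$ is admissible.*

*Proof.* Put $\lambda_R=\phi+R^{1/\delta}$. For bounded $R>0$,

$$K_*\asymp\lambda_R^{1-a},\qquad|(R\partial_R)^j\partial_x^kK_*|\lesssim K_*\lambda_R^{-\eta}.$$

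Write $H=R\int_0^1K_*(\sigma R,x)^\beta d\sigma$. Since $\lambda_{\sigma R}\ge\sigma^{1/\delta}\lambda_R$ and $\beta(a-1)<\delta$, the integral converges and $H\asymp RK_*^\beta$. For the same reason, $H$ obeys the same relative derivative bounds as $K_*$.

The function $\int_0^s\alpha$ is comparable to $s$ and belongs to $S_0(s)$. Hence $s\asymp R\lambda_R^{\kappa-\delta}$. Considering separately $R^{1/\delta}\ge\phi$ and $R^{1/\delta}<\phi$, we find $\lambda_R\asymp\lambda$. As $\partial\log H/\partial\log R\asymp1$, implicit differentiation gives

$$R\asymp s\lambda^{\delta-\kappa},\qquad R\in S_0(R),\qquad K_*(R,x)\asymp\lambda^{1-a},\qquad K_*(R,x)\in S_0(\lambda^{1-a}).$$

In $\mathcal C$, write $\rho=d^\delta+R+J$. Then

$$d^\delta+R\asymp\ell^\delta,\qquad|J|\lesssim s\ell^{\delta-\kappa+\gamma}\le\varepsilon^\gamma\ell^\delta.\tag{20}$$

Thus $\rho\asymp\ell^\delta$, and (18) also gives $\rho\in S(\ell^\delta)$. For $r<r'<r_*$, interpolation gives $\|G\|_{C^r}\lesssim s^{-r/r'}$, which is integrable. Since $\chi R\to0$ with all derivatives, $\rho\to\rho_*$ in $C^r$.

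Section 3 now applies to $b=\rho^m$. Away from $\Gamma$, Schauder estimates show that $v\to v_*$ uniformly. By Proposition 3(c) and the choice of $\mathcal C$, we have $Q\asymp1$ and $|\nabla w|\gtrsim\omega$ in $\mathcal C$. In particular, $p_0\asymp\lambda^{a-1}$ and $p_0\in S_0(\lambda^{a-1})$. This gives the required bounds on $\alpha^+$.

Set $V=(p/g,q)$ and $V_0=(p_0,0)$, so that $|V|=|\nabla w|$. From (4), (8) and $g=1+O(|y|)$,

$$V\in S(\omega),\qquad|V-V_0|\lesssim\ell^{a-\eta},\qquad\omega\lesssim|V|\lesssim\ell^{a-1}.\tag{21}$$

Hence (13) holds. The chain rule gives $|V|^\beta\in S(\omega^\beta)\subset S(\ell^{\delta-\kappa})$, and the mean value theorem gives $\big||V|^\beta-p_0^\beta\big|\lesssim\ell^{\delta-\kappa+1-\eta}$. Finally, $\chi p_0^\beta$ lies in $S(\ell^{\delta-\kappa})$ and has bounded derivatives of all orders, while $\|E[\rho]\|_{C^r}\lesssim1/s$ by Proposition 5. These are the required bounds on $G^+$. ∎

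For two admissible pairs, let $\Delta$ denote the difference of corresponding quantities. Let $I_0$ be the projection of $\operatorname{supp}\chi$ on the $x$-axis, and set

$$\mathfrak d(s)=\sup_{I_0}|\Delta\alpha|+\sup_\Omega\ell^{\kappa-\delta-\gamma}|\Delta G|.$$

We write $\mathfrak d^+$ for the same distance between the new pairs.

**Proposition 7.** *If $\mathfrak d\lesssim\varepsilon^N$ for some $N\ge0$, then*

$$\mathfrak d^+\lesssim\varepsilon^{N+\gamma/2},\qquad|\Delta\rho|\lesssim\varepsilon^N\ell^\delta,\qquad|\Delta\nabla w|\lesssim\varepsilon^{N-\eta}\ell^{a-1}.$$

*Proof.* Put $N'=N+\gamma$. From (18), $|\Delta R|\lesssim\varepsilon^Ns\lambda^{\delta-\kappa}$ on $I_0$. Since $s\ell^{-\kappa}\le(\varepsilon/\ell)^\gamma$,

$$|\Delta\rho|\lesssim\varepsilon^{N'}\ell^{\delta-\gamma}\ \text{ in }\Omega,\qquad|\Delta J|\lesssim\varepsilon^{N'}\ell^\delta\ \text{ for }x\in I_0.\tag{22}$$

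Because $a-2-2\gamma>-1$, this implies $\|\Delta\rho\|_s\lesssim\varepsilon^{N'}$. By (12) and Hardy's inequality, $\|\Delta\psi\|_{L^2}\lesssim\varepsilon^{N'}$.

We upgrade these estimates by three interpolations.

- For a Hölder exponent $\sigma$ small enough in terms of $\eta$, we have $\|\Delta\rho\|_{C^\sigma}\lesssim\varepsilon^{N'-\eta}$. Schauder estimates and (12) then bound $\Delta\nabla w$, $\Delta v$ and $\Delta\psi$ by $C\varepsilon^{N'-\eta}$ away from $\Gamma$.
- All $x$-derivatives of $\Psi$ are bounded in $L^2_{loc}$. Hence $\sup_x\|\partial_x^k\Delta\Psi(x,\cdot)\|_{L^2}\lesssim\varepsilon^{N'-\eta}$ for every $k$.
- If $Y\in S(\ell^c)$ and $|Y|\lesssim\varepsilon^{N'-\eta}\ell^{c'}$, then every $\partial_x^kY$ satisfies the latter bound too. To see this, interpolate with a derivative of high order on $x$-intervals of length $\varepsilon^\eta$, on which $\ell$ varies by a bounded factor.

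The last observation gives $|\partial_x^k\Delta b|\lesssim\varepsilon^{N'-\eta}\ell^{a-\gamma}$. Taking differences in (9), we obtain successively

$$|\Delta Z_y|,\ |\Delta Z|,\ |\Delta Q|\lesssim\varepsilon^{N'-\eta}.\tag{23}$$

The definitions of $K$ and $h$ give

$$|\Delta\log K|\lesssim\varepsilon^{N'}\lambda^{-\gamma},\qquad|\Delta h|\lesssim\varepsilon^{N'}\lambda^{-\gamma}(\lambda/\ell)^{a-1}\le\varepsilon^{N'}\ell^{-\gamma}.$$

Therefore $\Delta\Psi$, and hence each of its $x$-derivatives, is $O(\varepsilon^{N'-\eta}\ell^{-\gamma})$. By (6), (9) and $p_0=Q/K$,

$$|\Delta V_0|\lesssim\varepsilon^{N'-\eta}\lambda^{a-1-\gamma},\qquad|\Delta(V-V_0)|\lesssim\varepsilon^{N'-\eta}\ell^{a-\gamma}.\tag{24}$$

Together with (22), this proves the assertions on $\Delta\rho$ and $\Delta\nabla w$.

Near $\Gamma$ we have $G^+=|V_0+W|^\beta-|V_0|^\beta$, with $W=V-V_0$. The derivative of this expression with respect to $W$ is $O(\ell^{(a-1)(\beta-1)})$. Since $a-1\le\min\{1,\beta-1\}$, its derivative with respect to $V_0$ satisfies the same bound with the extra factor $(|W|/\ell^{a-1})^{a-1}\lesssim\ell^{a-1-\eta}$. By (24) and $2\gamma<a-1$,

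$$|\Delta G^+|\lesssim\varepsilon^{N'-\eta}\ell^{\delta-\kappa+a-1-\gamma}\lesssim\varepsilon^{N'-\eta}\ell^{\delta-\kappa+\gamma}.$$

Away from $\Gamma$, the same bound follows from the first interpolation and the estimate of $\Delta p_0$.

It remains to estimate $\alpha^+=(QK_*/K)^\beta$ on $I_0$. Let $\pi_R$ be the probability measure on $(-y_0,y_0)$ proportional to $g^{-1}(d^\delta+R)^{-m}dy$. Then

$$\frac K{K_*}-1=\int\Big[\Big(1+\frac J{d^\delta+R}\Big)^{-m}-1\Big]\,d\pi_R.$$

By (20) and (22), the bracket is $O(\varepsilon^\gamma)$ and its difference is $O(\varepsilon^{N'})$. The total variation of $\Delta\pi_R$ is $O(\varepsilon^N)$. Thus $|\Delta(K/K_*)|\lesssim\varepsilon^{N'}$, and (23) gives $|\Delta\alpha^+|\lesssim\varepsilon^{N'-\eta}$. Taking $\eta\le\gamma/2$ completes the proof. ∎

### 4.3. Exact solutions

*Proof of Theorem 1.* Choose non-integers $r<r'<r_*$, both larger than the exponent in the statement. Start from the admissible pair $(1,0)$ and iterate the map $(\alpha,G)\mapsto(\alpha^+,G^+)$. Let $\rho_n$ be the resulting functions, and put $\mathcal F_n=\partial_s\rho_n-E[\rho_n]$.

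Any two admissible pairs satisfy $\mathfrak d\lesssim1$. Proposition 7 and (19) therefore give

$$\|\mathcal F_n\|_\infty\le C_n\varepsilon^{n\gamma/2},\qquad\|\mathcal F_n\|_{C^{r'}}\le C_n/s.$$

By interpolation, $\|\mathcal F_n\|_{C^r}+\|\mathcal F_n\|_s$ vanishes to any prescribed order in $s$ if $n$ is large.

For each $n\ge1$, Propositions 6 and 7 also show that, as $s\to0$,

$$\rho_n/\rho_1\to1,\qquad\|\rho_n-\rho_*\|_{C^{r'}}\to0,\qquad\ell^{1-a}\,|\nabla w[\rho_n]-\nabla w[\rho_1]|\to0,$$

uniformly in $\Omega$. Hence, on a time interval depending on $n$, the bounds (13) hold with constants *independent of $n$*. The same is then true of $C$ in Proposition 5.

We now choose the parameters in order. Take

$$N_1>\max\{M,\ 2C,\ (\delta+a)/\kappa\},\qquad N_2>\max\{N_1,\ (N_1+M)/\vartheta\},$$

and then $n$ such that $\|\mathcal F_n\|_{C^r}+\|\mathcal F_n\|_s=O(s^{N_2})$. Let $\mathcal Y$ be the set of continuous functions $\xi$ on $(0,s_0]\times\overline\Omega$ satisfying

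$$\|\xi(s)\|_{C^r}\le s^{N_1},\qquad\|\xi(s)\|_s\le s^{N_2}.$$

This set is complete for the metric $\sup_s s^{-N_2}\|\xi-\tilde\xi\|_s$. Define

$$(\mathcal T\xi)(s)=\int_0^s\big(E[\rho_n+\xi]-E[\rho_n]-\mathcal F_n\big)\,ds'.$$

By (14), (15) and the monotonicity of $\|\cdot\|_s$,

$$\|\mathcal T\xi(s)\|_{C^r}\le\frac C{N_1}s^{N_1}+O(s^{N_1+1}),\qquad\|\mathcal T\xi(s)\|_s\le\frac C{N_2}s^{N_2}+O(s^{N_2+1}).$$

For small $s_0$, the map $\mathcal T$ preserves $\mathcal Y$. By (14), it is a contraction with constant $C/N_2<1/2$. Its fixed point $\xi$ gives a solution $\rho=\rho_n+\xi\asymp\ell^\delta$ of (2).

For $s>0$, the function $E[\rho]$ is locally bounded in $C^r$ and continuous in $L^2$. By interpolation, $\rho$ is $C^1$ in time with values in every lower Hölder space. Formula (3) therefore gives a classical solution with the required regularity, and it satisfies (i).

Finally, by (12), the fluxes of $\rho$ and $\rho_n$ differ in $L^2$ by $O(\varepsilon^{-a/2}s^{N_2})$, which tends to $0$. The flux of $\rho_n$ converges uniformly away from $\Gamma$, and Proposition 3(b) gives its limit near $\Gamma$. This proves (ii). The assertions on $\theta$ are those of Proposition 4. ∎

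**Remark 2.** The Lyapunov functional of [5] assigns no cost to these channels. Its integrands are multiples of $|v|^2/\mu$ and of $\mu^{(2-\beta)/\beta}$, the latter being replaced by $\log\mu$ when $\beta=2$. Near $\Gamma$, the first is $O(|y|^{a-2})$. The second is also dominated by an integrable function, since $a(2-\beta)/\beta<1$. Hence the limit of the functional as $t\uparrow T$ contains no integral over $\Gamma$.

## 5. Conclusions and discussion

We have shown that the extended DMK equations can generate one-dimensional fluxes in finite time exactly when $\beta>1$. No mesh or small parameter is needed. This confirms that singular structures belong to the continuous model, as proposed in [5]. It also shows that the dynamics places no restriction on the length, curvature or orientation of a smooth channel.

The global existence assumed in [5] fails for classical solutions, for every $\beta>1$. For our solutions, $\int_\Omega\mu(t)\asymp(T-t)^{-(a-1)/(\beta-a)}$. Since $e^t\mu$ is nondecreasing, they cannot be continued even with a finite measure as conductivity.

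Several questions remain open. Our initial data are constructed for the given arcs, and we do not prove that the concentration is stable or that it occurs for $\mu_0\equiv1$. The limit flux retains a diffuse part. Finally, the arcs may be arbitrarily close but do not meet, and the formation of an actual branching point would require a different local analysis.
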